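# Accelerated linear convergence of CQ algorithms without knowledge of the regularity constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the CQ algorithm can solve a consistent split feasibility problem in Hilbert spaces when only its stepsizes may be changed. Under bounded linear regularity with constant $\gamma$, the linear convergence theorem of Wang, Hu, Li and Yao gives the iteration bound $O(\kappa\log(1/\varepsilon))$, where $\kappa=\|A\|^2/\gamma^2$. Under the same assumption, we show that one explicit stepsize sequence, depending only on $\|A\|$, gives $O(\kappa^{0.7865}\log(1/\varepsilon))$. The error estimate holds at every iterate and has absolute constants. A dynamic version attains the same exponent without using $\|A\|$. We then construct a random sequence, also independent of $\gamma$, with exponent below $0.7782$. Its estimate holds in mean square on an event whose probability tends to one as the ball on which $\gamma$ is measured grows. To our knowledge, this is the first stepsize rule to improve on the silver exponent $0.7864\ldots$ in the presence of a general convex constraint.

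## 1 Introduction

Let $A\ne0$ be a bounded linear operator between real Hilbert spaces $H_1$ and $H_2$, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point of

$$S:=C\cap A^{-1}Q. \tag{1.1}$$

We assume throughout that $S\neq\emptyset$. The problem occurs in image reconstruction, radiation therapy and gene regulatory network inference. Its standard solver is the CQ algorithm of Byrne [4], which we consider with varying stepsizes.

**Algorithm 1.1.** Start from $x_0\in C$. For $n=0,1,\dots$, select $\beta_n>0$ and put

$$x_{n+1}=P_C\big(x_n-\beta_nA^*(I-P_Q)Ax_n\big).$$

Wang, Hu, Li and Yao [11, Theorem 2.3] proved that $\|x_n-x^*\|\le c\,q^{\sum_{k\le n}\beta_k}$ for some $x^*\in S$ and $q\in(0,1)$, provided that an error bound $\gamma\,\mathrm d_S(x)\le \mathrm d_Q(Ax)$ holds on bounded subsets of $C$. They treat stepsizes that eventually stay in a compact subinterval of $(0,2/\|A\|^2)$, diminishing stepsizes, and the dynamic stepsizes of López et al. [10],

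$$\beta_n=\alpha_n\frac{\|(I-P_Q)Ax_n\|^2}{\|A^*(I-P_Q)Ax_n\|^2},\qquad 0<\liminf\alpha_n\le\limsup\alpha_n<2. \tag{1.2}$$

Write $\kappa:=\|A\|^2/\gamma^2$. In the linearly convergent cases, their proof gives relative accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations, and this order is attained (Example 2.9). Cegielski, Reich and Zalas [5] extended the theory to more general operators.

Since then, long steps have been found to accelerate gradient methods. Put

$$\rho:=1+\sqrt2,\qquad \theta:=\log_\rho2=0.7864\ldots.$$

The silver stepsizes of Altschuler and Parrilo [1, 2] minimize a smooth strongly convex function of condition number $\kappa$ in $O(\kappa^\theta\log(1/\varepsilon))$ steps. On that class, no deterministic prescribed schedule has a smaller exponent [8, 9]. Bok and Altschuler [3] obtained the same exponent for projected gradient descent, of which Algorithm 1.1 is an instance. Their linear rate comes from repeating a block of stepsizes whose length is chosen from $\kappa$. For an SFP, however, $\gamma$ is rarely available; for polyhedral sets it is a Hoffman-type constant. Running the infinite silver schedule instead can fail to converge even on the real line (Example 2.10).

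The present paper improves [11, Theorem 2.3] with the same algorithm and the same regularity assumption. Our first contribution is a fixed stepsize sequence, depending only on $\|A\|$, for which

$$\|x_n-x^*\|\le 10\,\mathrm d_S(x_0)\,2^{-n/(10\kappa^\theta)}\qquad\text{for all }n.$$

Here $\gamma$ is measured on the ball of radius $2\mathrm d_S(x_0)$ about $x_0$. The proof exploits a feature of the SFP: a block of steps decreases the squared distance to a solution by twice the amount that the usual convexity estimate provides. This factor of two pays for arbitrarily long steps. We also give a version that, like (1.2), does not use $\|A\|$.

Our second contribution lowers the exponent itself. A random sequence, drawn in advance and again independent of $\gamma$, satisfies a mean square version of this estimate with $\theta$ replaced by

$$\theta_*:=\log_{2.437}2=0.7781\ldots.$$

If $\gamma$ is measured on a ball of radius $r$, an event of probability $O(\mathrm d_S^2(x_0)/r^2)$ is excluded. This improves on the exponent of [3] even when $\gamma$ is known. Randomization is already known to beat the silver rate without constraints; see Remark 3.3.

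Section 2 treats deterministic stepsizes, Section 3 treats random ones, and Section 4 concludes. The inequality behind the random construction is proved in the Appendix.

## 2 Linear convergence with deterministic long stepsizes

For a closed convex set $\Omega$, we write $P_\Omega$ for the metric projection, $\mathrm d_\Omega$ for the distance function and $N_\Omega(x)$ for the normal cone at $x\in\Omega$. The closed ball with center $x$ and radius $r$ is $\overline{\mathbf B(x,r)}$. Put

$$R(x):=(I-P_Q)Ax,\qquad f(x):=\tfrac12\|R(x)\|^2,$$

so that $\nabla f=A^*R$. For $x\in C$, put

$$m(x):=\inf\{\|\nabla f(x)+s\|:s\in N_C(x)\}\le\|\nabla f(x)\|.$$

**Proposition 2.1.** *For all $x,y\in H_1$,*

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|R(y)-R(x)\|^2. \tag{2.1}$$

*Proof.* The projection inequality $\langle R(x),P_QAy-P_QAx\rangle\le0$ gives $\langle\nabla f(x),y-x\rangle\le\langle R(x),R(y)-R(x)\rangle$. The right side equals $f(y)-f(x)-\frac12\|R(y)-R(x)\|^2$. □

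**Definition 2.2** ([11]). The SFP has the *bounded linear regularity property* if for every ball $B\subseteq H_1$ there is $\gamma>0$ with

$$\gamma\,\mathrm d_S(x)\le \mathrm d_Q(Ax)\qquad\text{for all }x\in C\cap B. \tag{2.2}$$

We call $\gamma$ a regularity constant on $B$.

If $C\cap B\not\subseteq S$, then $\kappa=\|A\|^2/\gamma^2\ge1$, because $\mathrm d_Q(Ax)\le\|A\|\mathrm d_S(x)$.

For an integer $k\ge1$, let $\nu(k)$ be the exponent of the largest power of $2$ dividing $k$, and define

$$b_k:=\begin{cases}1,&k\text{ odd},\\ \rho^{\nu(k)-2},&k\text{ even}.\end{cases} \tag{2.3}$$

The sequence begins $1,\rho^{-1},1,1,1,\rho^{-1},1,\rho,\dots$.

**Theorem 2.3.** *Assume that the SFP has the bounded linear regularity property. Let $x_0\in C\setminus S$, let $\gamma$ be a regularity constant on $\overline{\mathbf B(x_0,2\mathrm d_S(x_0))}$, and put $\kappa=\|A\|^2/\gamma^2$. Then Algorithm 1.1 with $\beta_n=b_{n+1}/\|A\|^2$ converges to some $x^*\in S$, and*

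$$\|x_n-x^*\|\le10\,\mathrm d_S(x_0)\,2^{-n/(10\kappa^\theta)}\qquad\text{for all }n\ge0. \tag{2.4}$$

The proof needs three lemmas, none of which uses regularity. Consider a step $x^+=P_C(x-\beta\nabla f(x))$ from $x\in C$, and set

$$G:=(x-x^+)/\beta,\qquad \Gamma:=2\langle\nabla f(x),G\rangle-\|G\|^2.$$

We call the step *short* if

$$\beta\|\nabla f(x^+)-\nabla f(x)\|^2\le\|R(x^+)-R(x)\|^2.$$

Every step with $\beta\le1/\|A\|^2$ is short.

**Lemma 2.4.** *One has $0\le\Gamma\le m(x)^2$ and, for all $y\in C$,*

$$\|x^+-y\|^2\le\|x-y\|^2+2\beta(f(y)-f(x))-\beta\|R(y)-R(x)\|^2+\beta^2\Gamma. \tag{2.5}$$

*If the step is short, then*

$$2\beta(f(x)-f(x^+))-\beta^2\Gamma\ge\beta^2m(x^+)^2. \tag{2.6}$$

*Proof.* Write $g=\nabla f(x)$ and $g^+=\nabla f(x^+)$. Since $G-g\in N_C(x^+)$,

$$
\begin{aligned}
\|x^+-y\|^2&=\|x-y\|^2-\beta^2\|G\|^2+2\beta\langle G,y-x^+\rangle\\
&\le\|x-y\|^2+2\beta\langle g,y-x\rangle+\beta^2\Gamma.
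\end{aligned}
$$

Now (2.1) gives (2.5), and the choice $y=x$ gives $\Gamma\ge0$. Every $s\in N_C(x)$ satisfies $\langle s,G\rangle\ge0$. Hence $\Gamma\le2\langle g+s,G\rangle-\|G\|^2\le\|g+s\|^2$, and so $\Gamma\le m(x)^2$.

For a short step, (2.1) gives $f(x)-f(x^+)\ge\beta\langle g^+,G\rangle+\frac\beta2\|g^+-g\|^2$. The left side of (2.6) is therefore at least $\beta^2\|g^++G-g\|^2\ge\beta^2m(x^+)^2$. □

For $z\in S$, inequality (2.5) yields

$$\|x^+-z\|^2\le\|x-z\|^2-2\beta\,\mathrm d_Q^2(Ax)+\beta^2m(x)^2. \tag{2.7}$$

Taking $z=P_Sx$, we obtain

$$\big[\gamma\,\mathrm d_S(x)\le \mathrm d_Q(Ax)\ \text{ and }\ 2\beta\gamma^2\ge1\big]\quad\Rightarrow\quad \mathrm d_S(x^+)\le\beta\,m(x). \tag{2.8}$$

A *run* is a finite succession of steps $x=u_0,u_1,\dots,u_k=w$ in $C$. If these steps have parameters $\beta_i$ and $\Gamma_i$, the *time*, *drop* and *energy* of the run are

$$T:=\sum_{i<k}\beta_i,\qquad \Delta:=f(x)-f(w),\qquad E:=\sum_{i<k}\big(2\beta_i(f(u_i)-f(w))-\beta_i^2\Gamma_i\big).$$

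The drop and the energy may be negative.

**Lemma 2.5.** *Every run from $x$ to $w$ has the following properties.*

(i) *$\|w-y\|^2+2T(f(w)-f(y))+E\le\|x-y\|^2$ for all $y\in C$.*

(ii) *$E\le\|x-w\|^2\le2T\Delta-E$. In particular, $E\le T\Delta$.*

(iii) *$\|w-z\|^2+2E\le\|x-z\|^2$ for all $z\in S$.*

(iv) *If the run is the concatenation of runs with data $(T_1,\Delta_1,E_1)$ and $(T_2,\Delta_2,E_2)$, then $E=E_1+2T_1\Delta_2+E_2$. If the first of them is a single step of size $h$, then*

$$E\ge2h\Delta-h^2m(x)^2+E_2.$$

*Proof.* Summing (2.5) gives

$$\|w-y\|^2+2T(f(w)-f(y))+E+\sum_{i<k}\beta_i\|R(y)-R(u_i)\|^2\le\|x-y\|^2.$$

This proves (i), and (ii) follows by taking $y=w$ and $y=x$. For $y=z\in S$, the last sum equals $\sum_i2\beta_if(u_i)$. It is at least $E$, because $f(w)\ge0$ and $\Gamma_i\ge0$. This proves (iii). Assertion (iv) follows from the definition of $E$ and from $\Gamma\le m(x)^2$. □

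The factor $2$ in (iii) comes from the special form of $f$ and drives the linear rate.

For $t>0$, define lists of stepsizes by

$$\mathcal D_0:=(t),\qquad\mathcal D_{j+1}:=(\mathcal D_j,\ t\rho^{j-1},\ \mathcal D_j).$$

Then $\mathcal D_j=(tb_1,\dots,tb_{2^{j+1}-1})$. Its time is $t\rho^j$, since $2+\rho^{-1}=\rho$.

This recursion follows the silver construction [1, 2]. The next lemma is a simplified, projected counterpart of the inequalities for composable schedules in [7] and primitive schedules in [12].

**Lemma 2.6.** *If a run ending at $w$ has stepsizes $\mathcal D_j$, and its steps in odd positions are short, then $E\ge T^2m(w)^2$.*

*Proof.* For $j=0$ this is (2.6). Assume it for $j$, put $\tau=t\rho^j$, and consider a run with stepsizes $\mathcal D_{j+1}$.

Let its first copy of $\mathcal D_j$ end at $u$ with energy $E_0\ge\tau^2m(u)^2$. The rest of the run has time $\tau+\tau/\rho=\sqrt2\,\tau$. Denote its drop and energy by $\delta$ and $e$. Lemma 2.5(iv) and the induction hypothesis give

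$$E=E_0+2\tau\delta+e,\qquad \rho^2\tau^2m(w)^2\le\rho^2e-2\rho\tau\delta+\tau^2m(u)^2.$$

Since $\rho^2-1=2\rho$ and $1+\rho=\sqrt2\rho$, Lemma 2.5(ii) yields

$$E-\rho^2\tau^2m(w)^2\ge2(1+\rho)\tau\delta-(\rho^2-1)e=2\rho(\sqrt2\,\tau\delta-e)\ge0.\qquad\square$$

*Proof of Theorem 2.3.* Put $t=1/\|A\|^2$ and $d_0=\mathrm d_S(x_0)$. By Lemmas 2.5(iii) and 2.6, a run from $x$ to $w$ with stepsizes $\mathcal D_j$ and time $T$ satisfies

$$\|w-z\|^2+2T^2m(w)^2\le\|x-z\|^2\qquad(z\in S). \tag{2.9}$$

If one more step of size $h$ leads to $w^+$, then (2.7) gives

$$\|w^+-z\|\le\max\Big\{1,\frac h{\sqrt2\,T}\Big\}\|x-z\|. \tag{2.10}$$

We first bound the iterates. By the binary expansion of $n$, the first $n$ stepsizes split into lists of the form $(\mathcal D_j,t\rho^{j-1})$, followed by one step of size $t$ if $n$ is odd. None of these lists increases the distance to $z$, by (2.10). Neither does the last step, by (2.7) and $t\|\nabla f\|^2\le\|R\|^2$. Thus

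$$\|x_n-z\|\le\|x_0-z\|\qquad(z\in S,\ n\ge0). \tag{2.11}$$

With $z=P_Sx_0$, this shows that (2.2) holds at every iterate.

Let $j$ be the least integer with $\rho^{j-1}\ge\kappa/2$. Then $j\ge1$ and

$$\ell:=2^{j+1}<8(\kappa/2)^\theta<5\kappa^\theta.$$

The stepsize sequence can be written as $\mathcal D_j,h_1,\mathcal D_j,h_2,\dots$, where

$$h_i=T\rho^{\nu(i)-1}\ge\frac1{2\gamma^2},\qquad T=t\rho^j.$$

By (2.8), and by (2.9) with $z=P_Sx_{(i-1)\ell}$,

$$\mathrm d_S(x_{i\ell})\le h_i\,m(x_{i\ell-1})\le2^{-1/2}\rho^{\nu(i)-1}\,\mathrm d_S(x_{(i-1)\ell}).$$

Since $\sum_{k\le i}\nu(k)=\sum_{s\ge1}\lfloor i/2^s\rfloor\le i$, it follows that

$$\mathrm d_S(x_{i\ell})\le D_i:=d_0\prod_{k=1}^i2^{-1/2}\rho^{\nu(k)-1}\le2^{-i/2}d_0. \tag{2.12}$$

Now apply (2.10), and the argument for (2.11), starting from $x_{(i-1)\ell}$. All $x_n$ with $(i-1)\ell\le n\le i\ell$ lie within distance

$$\max\{D_{i-1},D_i\}\le2^{-(i-1)/2}d_0$$

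of the point $P_Sx_{(i-1)\ell}$. Hence $\{x_n\}$ is a Cauchy sequence, its limit $x^*$ belongs to $S$, and for these $n$,

$$\|x_n-x^*\|\le2d_0\sum_{k\ge i}2^{-(k-1)/2}\le10\,d_0\,2^{-i/2}\le10\,d_0\,2^{-n/(2\ell)}. \tag{2.13}$$

This proves (2.4). □

The norm of $A$ can be replaced by two tests on quantities that the algorithm already computes.

**Algorithm 2.7.** Given $x_0\in C\setminus S$, set $t:=\|R(x_0)\|^2/\|\nabla f(x_0)\|^2$ and $k:=1$. A *reset* halves $t$ and sets $k:=1$, without changing the current point. At the point $x_n$:

1. While $k$ is odd and $t\|\nabla f(x_n)\|^2>\|R(x_n)\|^2$, reset.
2. Take a step of Algorithm 1.1 with $\beta_n=tb_k$.
3. If $k$ is odd and the step was not short, reset. Otherwise increase $k$ by one.

**Corollary 2.8.** *Under the assumptions of Theorem 2.3, Algorithm 2.7 makes at most $1+\log_2\kappa$ resets, and*

$$\mathrm d_S(x_n)\le2\sqrt\kappa\,\mathrm d_S(x_0)\,2^{-n/(16\kappa^\theta)}\qquad\text{for all }n\ge0.$$

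*The iterates converge to some $x^*\in S$. From the last reset on, $\|x_n-x^*\|$ is at most ten times the right side.*

*Proof.* Taking $x=x_0$ and $y=P_Sx_0$ in (2.1) gives $\|R(x_0)\|^2\le\|\nabla f(x_0)\|\mathrm d_S(x_0)$. So the initial $t$ is well defined and lies in $[\|A\|^{-2},\gamma^{-2}]$. A reset requires $t>\|A\|^{-2}$. This bounds the number of resets and shows that always $t>1/(2\|A\|^2)$.

The resets divide the iteration into periods. Within a period, all steps in odd positions are short, except possibly the last step of the period. That step does not increase the distance to any $z\in S$, by test 1 and (2.7). Therefore (2.11) holds within each period, and hence for the whole sequence.

Let $j$ be the least integer with $\rho^{j-1}\ge\kappa$. Then $\ell=2^{j+1}<8\kappa^\theta$, and $t\rho^{j-1}\ge1/(2\gamma^2)$ in every period. As $\ell$ is even, the proof of Theorem 2.3 shows that the first $k$ steps of a period multiply $\mathrm d_S$ by at most $2^{-\lfloor k/\ell\rfloor/2}$. There are at most $2+\log_2\kappa$ periods, so

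$$\mathrm d_S(x_n)\le2^{-(n/\ell-2-\log_2\kappa)/2}\,\mathrm d_S(x_0).$$

This gives the first estimate. The remaining claims follow from (2.13), applied in the last period. □

The next example compares Theorem 2.3 with the stepsizes of [11].

**Example 2.9.** Let $C=\mathbb R^2$, $Q=\{0\}$ and $A=\mathrm{diag}(1,\gamma)$, with $\kappa=\gamma^{-2}>2$. From $x_0=(0,1)$, any stepsizes $\beta_n\le2$ give $\|x_n\|\ge(1-2/\kappa)^n$.

For (1.2) with $\alpha_n\equiv\alpha$, the first stepsize takes every value in $(\alpha,\alpha\kappa)$ as $x_0$ varies. For large $\kappa$ we can therefore arrange $\beta_0=2/(1+\gamma^2)$. The absolute values of both coordinates are then multiplied by $(\kappa-1)/(\kappa+1)$. The stepsize stays the same, and this factor is the exact rate. In both cases, halving the error takes at least a constant multiple of $\kappa$ steps.

For (2.3) and $x_0=(0,1)$, we have $\|x_n\|\ge1-\rho^j/\kappa\ge1/2$ whenever $n<2^{j+1}$ and $\rho^j\le\kappa/2$. So the exponent in (2.4) is exact for this sequence.

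**Example 2.10.** The infinite silver schedule of [2, 3] is $\beta_n=(1+\rho^{\nu(n+1)-1})/\|A\|^2$. Let $C=\mathbb R$, $Q=\{0\}$ and $A=1$, so that $\kappa=1$. Since $\sum_{k\le2^j}\nu(k)=2^j-1$,

$$|x_{2^j}|=|x_0|\prod_{k\le2^j}\rho^{\nu(k)-1}=|x_0|/\rho\qquad\text{for all }j.$$

For $x_0\ne0$, the iterates do not converge to the solution. Thus Theorem 2.3 fails for that schedule.

## 3 Linear convergence with random stepsizes

We now replace $\rho$ by a larger growth factor. Put

$$\sigma:=2.437,\qquad \eta:=\sigma(\sigma-2)=1.064969,$$

$$\xi:=\tfrac18,\qquad\zeta:=\sigma^2-\sigma-2-\xi=1.376969,$$

and

$$\omega:=\frac{1-\sigma^2\xi^2\zeta^2}{\eta^2-1}=6.1423\ldots,\qquad T_j:=\frac{\rho\,\sigma^{j-1}}{\|A\|^2}.$$

Define random lists $\mathcal R_j$, called *blocks of level $j$*, by $\mathcal R_0:=(T_0)$, $\mathcal R_1:=(1,\rho^{-1},1)/\|A\|^2$ and

$$\mathcal R_{j+2}:=\begin{cases}(\mathcal R_{j+1},\ \eta T_j,\ \mathcal R_{j+1}')&\text{with probability }\omega/(1+\omega),\\[2pt](\mathcal R_{j+1},\ \xi T_j,\ \mathcal R_j',\ \zeta T_j,\ \mathcal R_j'')&\text{with probability }1/(1+\omega).\end{cases} \tag{3.1}$$

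Primes denote independent copies, and the choice of line is independent of the sub-blocks.

Every realization of $\mathcal R_j$ has $2^{j+1}-1$ positive entries and time $T_j$. For $j\ge1$, the list $\mathcal R_{j+1}$ extends $\mathcal R_j$. These lists therefore define one infinite random sequence $\{\beta_n\}$, whose law depends only on $\|A\|$. Recall that $\theta_*=\log_\sigma2<\theta$.

**Theorem 3.1.** *Let $x_0\in C\setminus S$ and $r\in(0,\infty]$. Let $\gamma$ be a regularity constant on $\overline{\mathbf B(x_0,r)}$, understood as $H_1$ if $r=\infty$, and put $\kappa=\|A\|^2/\gamma^2$. Run Algorithm 1.1 with the stepsizes (3.1). Then there is an event $\mathcal G$ with*

$$\mathbb P(\mathcal G)\ge1-\big(12\,\mathrm d_S(x_0)/r\big)^2$$

*on which $\{x_n\}$ converges almost surely to a point $x^*\in S$, and*

$$\Big(\mathbb E\big[\mathbf 1_{\mathcal G}\|x_n-x^*\|^2\big]\Big)^{1/2}\le11\,\mathrm d_S(x_0)\,2^{-n/(60\kappa^{\theta_*})}\qquad\text{for all }n\ge0. \tag{3.2}$$

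*In particular, under the bounded linear regularity property, $\{x_n\}$ converges linearly to a solution with probability one.*

The proof uses the following substitute for Lemma 2.6, which is proved in the Appendix.

**Proposition 3.2.** *For every $j\ge0$ and every starting point in $C$, the energy $E$ and the endpoint $w$ of a run with stepsizes $\mathcal R_j$ satisfy $\mathbb E[E]\ge T_j^2\,\mathbb E[m(w)^2]$.*

*Proof of Theorem 3.1.* Put $d_0=\mathrm d_S(x_0)$. By Proposition 3.2 and Lemma 2.5(iii), a block of time $T$ started at $x$ satisfies

$$\mathbb E\big[\|w-z\|^2+2T^2m(w)^2\big]\le\|x-z\|^2\qquad(z\in S). \tag{3.3}$$

After one more step of a fixed size $h$, (2.7) gives

$$\mathbb E\|w^+-z\|^2\le\max\{1,h^2/(2T^2)\}\|x-z\|^2. \tag{3.4}$$

In (3.1), each single step is less than $\sqrt2$ times the time of the sub-block before it. Condition on the line chosen and use induction on the level, starting from (2.11). Then (3.4) shows that the iterate $u$ at any fixed position in a block satisfies

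$$\mathbb E\|u-z\|^2\le\|x-z\|^2. \tag{3.5}$$

*Step 1: decomposition of the sequence.* Let $j$ be the least integer with $T_j\ge4/\gamma^2$. Then $j\ge2$ and

$$\ell:=2^{j+2}<16(4\kappa/\rho)^{\theta_*}<24\kappa^{\theta_*}.$$

Expand all blocks of level at least $j+2$ by (3.1), and condition on the lines chosen in these expansions. The bounds below are uniform in these choices, so they also hold unconditionally.

The sequence becomes $\mathcal B_1,h_1,\mathcal B_2,h_2,\dots$. The $\mathcal B_i$ are independent blocks of level $j$ or $j+1$, with fixed times $t_i$. The $h_i$ are fixed numbers with $h_i\ge\xi T_j\ge1/(2\gamma^2)$. We claim that

$$\prod_{k=1}^i\frac{h_k}{t_k}\le\eta^i. \tag{3.6}$$

For a block $X$ of time $T$ that consists of $\mathcal B_p,h_p,\dots,h_{q-1},\mathcal B_q$, put

$$\Pi(X):=\frac{T\,h_p\cdots h_{q-1}}{t_p\cdots t_q}.$$

Then $\Pi(\mathcal B_i)=1$. For an expanded block, $\Pi$ is the product of the values on its sub-blocks, multiplied by $\eta$ in the first line of (3.1) and by $\sigma\xi\zeta<1$ in the second. Hence $\Pi(X)\le\eta^{q-p}$.

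Now descend through the expanded blocks containing $h_i$. This splits $\mathcal B_1,h_1,\dots,\mathcal B_i,h_i$ into complete sub-blocks, each followed by one step. Each expanded block on the way contributes at most two of these. The product of the ratios of those steps to the times of those sub-blocks is $1$, $\eta/\sigma$, $\xi/\sigma$ or $\xi\zeta/\sigma$. All four numbers are at most $1$, which proves (3.6).

*Step 2: contraction.* Put $\lambda:=\eta/\sqrt2<0.754$. By (3.6),

$$D_i:=d_0\prod_{k=1}^i\frac{h_k}{\sqrt2\,t_k}\le\lambda^id_0.$$

Let $w_i$ be the endpoint of $\mathcal B_i$, let $y_i$ be the next iterate, and let $y_0=x_0$. Let $\mathcal G_i$ be the event that $w_1,\dots,w_i\in\overline{\mathbf B(x_0,r)}$, with $\mathcal G_0$ the whole probability space. Put $\mathcal G=\bigcap_i\mathcal G_i$. For a random scalar or vector $Y$, write

$$|Y|_i:=\big(\mathbb E[\mathbf 1_{\mathcal G_i}\|Y\|^2]\big)^{1/2}.$$

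On $\mathcal G_i$, (2.8) gives $\mathrm d_S(y_i)\le h_im(w_i)$. Apply (3.3) conditionally on the earlier blocks, with $z=P_Sy_{i-1}$. We obtain

$$|\mathrm d_S(y_i)|_i\le h_i|m(w_i)|_{i-1}\le\frac{h_i}{\sqrt2\,t_i}|\mathrm d_S(y_{i-1})|_{i-1},$$

and hence $|\mathrm d_S(y_i)|_i\le D_i$.

By (3.4) and (3.5), every iterate $x_n$ from $y_{i-1}$ to $y_i$, inclusive, satisfies $|x_n-P_Sy_{i-1}|_{i-1}\le\max\{D_{i-1},D_i\}$. Any two such iterates therefore satisfy

$$|x_n-x_{n'}|_{i-1}\le2\lambda^{i-1}d_0. \tag{3.7}$$

It follows that, almost surely on $\mathcal G$, the series $\sum_i\|y_i-y_{i-1}\|$ converges and $y_i$ tends to a point $x^*\in S$. For $x_n$ as above we have $n\le i\ell$, so Minkowski's inequality gives

$$\Big(\mathbb E\big[\mathbf 1_{\mathcal G}\|x_n-x^*\|^2\big]\Big)^{1/2}\le\frac{2\lambda^{i-1}d_0}{1-\lambda}\le11\,d_0\,\lambda^{n/\ell}.$$

Since $\lambda<2^{-2/5}$ and $\ell<24\kappa^{\theta_*}$, this is (3.2). By Markov's inequality and the Borel–Cantelli lemma,

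$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le2^{-1/(60\kappa^{\theta_*})}\quad\text{almost surely on }\mathcal G.$$

*Step 3: the probability of $\mathcal G$.* Put

$$Z:=\sum_{i\ge1}\mathbf 1_{\mathcal G_{i-1}}\max\{\|w_i-y_{i-1}\|,\|y_i-y_{i-1}\|\}.$$

By (3.7), $(\mathbb EZ^2)^{1/2}\le2\sqrt2\,d_0/(1-\lambda)<12d_0$. If $\mathcal G$ fails, the first $w_i$ outside the ball satisfies $r<\|w_i-x_0\|\le Z$. Markov's inequality gives the bound on $\mathbb P(\mathcal G)$.

Under bounded linear regularity, the argument applies to every integer $r\ge1$. Letting $r\to\infty$ proves the last assertion. □

By [11, Proposition 2.5], the hypotheses of Theorems 2.3 and 3.1 (with finite $r$) hold if $C$ and $Q$ are polyhedra, or if $AC\cap\operatorname{int}Q\ne\emptyset$. In the gene regulatory network model of [11, Section 3], $C$ is a bounded polyhedron and $Q$ is a box. For consistent instances of that model one may take $r=\infty$, and (3.2) holds with no exceptional event.

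**Remark 3.3.** For unconstrained smooth convex minimization, the silver rate $n^{-1.271\ldots}$ has been surpassed by adaptive stepsizes [13] and by random ones [14]. The paper [15] describes a bound $O(n^{-1.3})$ of Zhang, obtained by coupling different branches of a random schedule. That idea is also used in our Appendix. With gradient feedback and a selected output point, [15] reaches $O(n^{-1.3608})$.

These last exponents exceed our $1/\theta_*=1.285\ldots$, and we claim no better exponent when $C=H_1$. Theorem 3.1 adds an arbitrary closed convex constraint and a linear rate at every iterate from one sequence that does not depend on $\gamma$.

## 4 Conclusion

Under the bounded linear regularity property, stepsizes alone reduce the dependence of the CQ algorithm on $\kappa$ from first order to $\kappa^{0.7865}$, without knowledge of the regularity constant. Random stepsizes reduce it to $\kappa^{0.7782}$, in the mean square sense of Theorem 3.1. This second gain is asymptotic in $\kappa$, since the constants in (3.2) are larger than those in (2.4).

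We do not prove that either exponent is optimal. The lower bounds in [8, 9] concern general smooth strongly convex functions, and the best exponent attainable by Algorithm 1.1 on split feasibility problems remains open.

## A Appendix: Proof of Proposition 3.2

Since $T_0<1/\|A\|^2$, the cases $j=0,1$ follow from Lemma 2.6. We assume the assertion for levels $j$ and $j+1$ and prove it for level $j+2$. Each block has finitely many realizations, so all expectations are finite.

Divide times by $T_j$, and multiply values of $f$ and $m$ by $T_j$. This preserves energies and the relations in Lemma 2.5, so we may take $T_j=1$.

Let the first sub-block end at $u$ with energy $E_0$. For the analysis, perform both continuations in (3.1) from $u$. This gives three runs:

| Run | From | To | Stepsizes | Time |
|---|---|---|---|---|
| 1 | $u$ | $v$ | $(\xi,\mathcal R_j')$ | $a_1=1+\xi$ |
| 2 | $v$ | $w$ | $(\zeta,\mathcal R_j'')$ | $a_2=1+\zeta$ |
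| 3 | $u$ | $w'$ | $(\eta,\mathcal R_{j+1}')$ | $a_3=\sigma+\eta=a_1+a_2$ |

Let $\Delta_i$ and $e_i$ be their drops and energies.

*Five inequalities valid for every realization.* By Lemma 2.5(ii),

$$I_i:=a_i\Delta_i-e_i\ge0\qquad(i=1,2,3),$$

and

$$\|u-v\|^2\le2a_1\Delta_1-e_1,\qquad\|v-w\|^2\le2a_2\Delta_2-e_2. \tag{A.1}$$

Apply Lemma 2.5(i) to run 2 with $y=w'$ and to run 3 with $y=v$:

$$2a_2(\Delta_3-\Delta_1-\Delta_2)+e_2\le\|v-w'\|^2\le\|u-v\|^2-2a_3(\Delta_1-\Delta_3)-e_3.$$

Together with (A.1), this gives

$$I_4:=2a_2\Delta_2+2a_1\Delta_3-e_1-e_2-e_3\ge0.$$

Next apply Lemma 2.5(i) to run 3 with $y=w$, and use the Cauchy–Schwarz inequality:

$$2(\Delta_1+\Delta_2-\Delta_3)+\frac{e_3}{a_3}\le\frac{\|u-w\|^2}{a_3}\le\frac{\|u-v\|^2}{a_1}+\frac{\|v-w\|^2}{a_2}.$$

By (A.1) again,

$$I_5:=2\Delta_3-\frac{e_1}{a_1}-\frac{e_2}{a_2}-\frac{e_3}{a_3}\ge0.$$

*Use of the induction hypothesis.* From now on, $E_0,\Delta_i,e_i,I_i$ denote expectations, and $M_x:=\mathbb E[m(x)^2]$. Apply the induction hypothesis conditionally on the starting point of each sub-block. With Lemma 2.5(iv), it gives

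$$
\begin{aligned}
E_0&\ge\sigma^2M_u, & M_v&\le e_1-2\xi\Delta_1+\xi^2M_u,\\
M_w&\le e_2-2\zeta\Delta_2+\zeta^2M_v, &\qquad \sigma^2M_{w'}&\le e_3-2\eta\Delta_3+\eta^2M_u.
\end{aligned} \tag{A.2}
$$

The expected energies of the whole block in the two lines of (3.1) are

$$E'=E_0+2\sigma\Delta_3+e_3,\qquad E''=E_0+2\sigma\Delta_1+2(\sigma+a_1)\Delta_2+e_1+e_2.$$

The block has time $\sigma^2$, so we must show that

$$J:=\omega(E'-\sigma^4M_{w'})+(E''-\sigma^4M_w)\ge0.$$

Substitute (A.2). The coefficient of $M_u$ is $\sigma^2[1-\sigma^2\xi^2\zeta^2-\omega(\eta^2-1)]$, which vanishes by the choice of $\omega$. What remains is

$$J\ge\sum_{i=1}^3(c_i\Delta_i-k_ie_i), \tag{A.3}$$

with the following coefficients:

| $i$ | $c_i$ | $k_i$ |
|---|---|---|
| 1 | $2(\sigma+\sigma^4\zeta^2\xi)\approx21.59301$ | $\sigma^4\zeta^2-1\approx65.87602$ |
| 2 | $2(\sigma+a_1+\sigma^4\zeta)\approx104.25912$ | $\sigma^4-1\approx34.27135$ |
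| 3 | $2\omega(\sigma+\sigma^2\eta)\approx107.63665$ | $\omega(\sigma^2-1)\approx30.33697$ |

*The multipliers.* Put $U:=k_1-c_1/a_1$ and $V:=c_2/a_2-k_2$, and define

$$\mu_4:=\frac{a_1U+a_2V}{a_3},\qquad\mu_5:=\frac{a_1a_2(U-V)}{a_3},$$

$$\mu_1:=\frac{c_1}{a_1},\qquad\mu_2:=\frac{c_2}{a_2}-2\mu_4,\qquad\mu_3:=k_3-\mu_4-\frac{\mu_5}{a_3}.$$

These are rational numbers. Evaluation gives

$$(\mu_1,\dots,\mu_5)\approx(19.194,\ 0.849,\ 0.743,\ 21.506,\ 28.323),$$

with each error below $10^{-3}$. In particular, all five are positive.

We claim the exact identity of linear forms

$$\sum_{i=1}^3(c_i\Delta_i-k_ie_i)=\sum_{i=1}^5\mu_iI_i. \tag{A.4}$$

The definitions give $\mu_4+\mu_5/a_1=U$ and $\mu_4-\mu_5/a_2=V$. Hence the coefficients of $\Delta_1,\Delta_2,e_1,e_2,e_3$ agree.

To compare the coefficients of $\Delta_3$, evaluate both sides at $\Delta_i=a_i$ and $e_i=a_i^2$. All five forms $I_i$ vanish there. If we also set $E_0=\sigma^2$ and all $M_x=1$, then (A.2) holds with equality and $E'=E''=\sigma^4$. So the left side of (A.4) equals $J=0$ at this point. As $a_3\ne0$, the coefficients of $\Delta_3$ agree as well.

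Now (A.3) and (A.4) give $J\ge0$, which completes the induction. □
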